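# The Cost of Unknown User Activity in Linear and Planar Cellular Uplinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a Gaussian cellular uplink with joint multicell processing, in which each terminal is independently silent for the whole block with probability $q$. Somekh, Simeone, Poor and Shamai expressed the throughput per active user of the two-tap linear model through the rate of the input-erasure channel. That throughput is attained by adapting the rates to the activity pattern. Here the terminals do not know the pattern, but may use arbitrary layered codes. The two-tap throughput is then shown to be strictly smaller for every $0<q<1$, every positive SNR and every nonzero inter-cell gain. Furthermore, for any fixed SNR and any fixed finite interference filter that connects the array, matching converse and achievability results are given as $q\to0$. With adapted rates, silent users raise the throughput per active user by $(\gamma+o(1))q$, for an explicit $\gamma>0$. Without adaptation, the best possible gain on a line is $(\sigma+o(1))\,q/\log(1/q)$, where $\sigma$ is the constant of the strong Szegő limit theorem. In a planar array it is again $(\gamma+o(1))q$. Thus, as $q\to0$, ignorance of the pattern forfeits almost all of the gain on a line and almost none of it in the plane.

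## I. Introduction

Wyner-type models [2] are a standard tool for assessing joint multicell processing (MCP), in which a central processor decodes the mobile terminals (MTs) from the signals of all the base-stations (BSs). In the basic model every MT always transmits. When some MTs are silent, the others see less interference and can be served at higher rates.

In [1], Somekh et al. computed this benefit for a linear array in which each MT reaches two BSs. They showed that the throughput per active user equals the i.i.d.-input rate of the two-tap input-erasure Gaussian channel divided by the activity probability, and they gave that rate as an explicit series. Random numbers of users and power control were treated in [3]. The related output-erasure channel, including its expansion for sporadic erasures, was studied in [4].

The throughput of [1] is an average of sum-capacities over activity patterns. Since the pattern is constant during a block, coding does not perform this average, and the MTs attain it by choosing their rates according to the pattern. Such adaptation is available when activity is decided by a controller. It is not available when MTs fall silent on their own and nobody informs the others. An uninformed MT can fix one rate and accept outages; outage in this uplink was studied in [5]. It can also split its data into layers, of which more are decoded when the pattern is favorable.

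Minero, Franceschetti and Tse [6] formulated the layered problem for a single-antenna receiver, and found the throughput of symmetric Gaussian random access to within one bit. That accuracy is not enough here, since the entire benefit computed in [1] is less than one bit per active user.

In this paper, we determine how much of the benefit uninformed MTs can keep. We first find the exact throughput of a finite group of MTs that is fully active with sufficiently high probability. Cutting a line into such groups gives a converse for all layered codes. For a fixed SNR and a fixed finite filter that connects the array, a single-layer code matches the gain allowed by this converse as $q\to0$, including its constant. The gain is of order $q/\log(1/q)$, against order $q$ with adapted rates. For the model of [1] we also give explicit bounds for all parameters, and show that they are tight for weak interference at any fixed $q$. We then show that the logarithmic loss disappears in planar arrays. To our knowledge, no earlier converse for layered codes separates the two throughputs in these models.

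## II. Channel Model

The cells are indexed by $\mathbb Z^d$, with $d=1$ (line) or $d=2$ (plane). There is one MT at each site of a finite set $V$. Each MT is independently active with probability $p=1-q$, where $0<q<1$. The active set $S\subseteq V$ is fixed during a block of $\tau$ symbols, and is known to the central processor only. BS $n$ receives

$$y_n(t)=\sum_{i\in S}h_{n-i}\,x_i(t)+z_n(t),\qquad t=1,\dots,\tau, \tag{1}$$

where $h$ is a nonzero filter with finitely many taps, and the noise is i.i.d. $\mathcal{CN}(0,1)$. The processor observes every BS that hears $V$. Its observation in state $S$ is denoted by $Y_S$. Logarithms are natural, and distances between sites are in the maximum norm.

Let $H$ be the transfer function of $h$, let $P>0$ be the SNR, and set

$$M=1+P|H|^2,\qquad C=\int\log M ,$$

where all integrals are over $[0,1]^d$. Let $\mathbf H$ be the convolution matrix of $h$. Then $\mathbf M=\mathbf I+P\mathbf H^\dagger\mathbf H=[m_{i-k}]$ is the Toeplitz matrix of $M$. For a finite set $A$, let $\mathbf M_A$ be the corresponding principal sub-matrix. The sum-capacity of the MTs in $A$ is

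$$F(A)=\log\det\mathbf M_A,\qquad F(\emptyset)=0 .$$

On the line we write $F_n=F(\{1,\dots,n\})$, and a *run* of a set is a maximal interval contained in it.

The filter is *connected* if $\{v:m_v\ne0\}$ generates the group $\mathbb Z^d$. This excludes only arrays that split into non-interacting sub-arrays.

Codes are defined as in [6]. Each MT has any finite number of independent, uniformly distributed messages, and maps them in an arbitrary way to a codeword of energy at most $\tau P$. Different MTs may use different rates and encoders. For each $S$, a prescribed collection of messages of the active MTs must be decoded with error probability vanishing as $\tau\to\infty$. Let $R(S)$ be its total rate. The *uninformed* and *informed* throughputs per active user are

$$T_V=\sup_{\text{codes}}\frac{\mathbb E[R(S)]}{p|V|},\qquad \bar T_V=\frac{\mathbb E[F(S)]}{p|V|}. \tag{2}$$

The multiple-access converse gives $T_V\le\bar T_V$.

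A receiver can add the signals of absent MTs, using dummy messages. Hence, if $i\in S'\subseteq S$, any message of MT $i$ that is decodable from $Y_S$ is decodable from $Y_{S'}$. Restricting a code to the two parts of a disjoint union $V=V'\cup V''$ therefore gives

$$|V|\,T_V\le|V'|\,T_{V'}+|V''|\,T_{V''}. \tag{3}$$

The same holds for $\bar T_V$, since $F$ is submodular. Consequently, along $V=\{1,\dots,N\}^d$ both throughputs converge to their infima over $N$. The limits are denoted by $T$ and $\bar T$.

For the two-tap linear model, $\bar T$ is the throughput computed in [1]. The per-cell capacity without silent users is $C$, so we refer to $T-C$ and $\bar T-C$ as the *gains*.

## III. Throughput Analysis

### A. Arbitrary FIR Filter

Define

$$\theta=1-\left(\int|H|^2\int|H|^{-2}\right)^{-1}\in[0,1], \tag{4}$$

with $\theta=1$ if the second integral diverges. This is the fraction of the SNR lost by a zero-forcing receiver. The converse rests on the following exact result.

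**Proposition 1.** *For every finite filter, every $P>0$, and every nonempty finite $V$ with $p^{|V|}\ge\theta q$,*

$$T_V=\frac{F(V)}{|V|}.$$

*In particular, on the line, $T\le F_n/n$ for every $n\ge1$ with $p^n\ge\theta q$.*

*Proof:* See Appendix A.

Under this condition, no code improves on one designed for the all-active state. The condition allows that state to be rare: its probability may be as small as $q$, or smaller if $\theta<1$. A group of about $\log(1/q)/q$ MTs typically contains about $\log(1/q)$ silent ones, and still cannot profit from any of them.

For the large-system limit we need two constants. The first is

$$\gamma=C+\log\int\frac1M , \tag{5}$$

which is positive for non-constant $M$ by Jensen's inequality. The second is defined on the line through the Fourier coefficients $\hat c_k$ of $\log M$. Since $M$ is smooth and positive, the strong Szegő limit theorem [7] states that

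$$\lim_{n\to\infty}(F_n-nC)=\sigma\triangleq\sum_{k\ge1}k\,|\hat c_k|^2 . \tag{6}$$

Our main result is the following.

**Proposition 2.** *Fix $P>0$ and a connected finite filter on the line. As $q\to0$,*

$$T=C+(\sigma+o(1))\,\frac{q}{\log(1/q)},\qquad\text{whereas}\qquad \bar T=C+(\gamma+o(1))\,q . \tag{7}$$

*The first expansion is attained by single-layer Gaussian codebooks of a common rate.*

*Proof:* See Appendix D.

The upper bound on $T$ follows from Proposition 1 and (6). For the lower bound, one must show that almost all MTs are decodable at a rate slightly above $C$. With more than two taps a single silent MT no longer splits the array, so the proof uses isoperimetric estimates for all principal minors of $\mathbf M$. The expansion of $\bar T$ belongs to the sporadic-erasure regime considered in [4], and is proved directly here.

By (7), the uninformed throughput has zero slope at $q=0$, while the informed throughput has positive slope. Layering, unequal rates and static scheduling cannot restore the slope, nor improve the constant $\sigma$.

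### B. Two-Tap Filter

Consider the soft-handoff model of [1], with $h_0=1$ and $h_1=\alpha\in(0,1]$. Let $a=1+P(1+\alpha^2)$ and $b=P\alpha$, and let $r>s$ be the roots of $x^2-ax+b^2$. It is shown in [1] that

$$F_n=\log\frac{r^{n+1}-s^{n+1}}{r-s},\qquad \bar T=q^2\sum_{n\ge1}p^{n-1}F_n . \tag{8}$$

For this filter,

$$C=\log r,\qquad \sigma=\gamma=\log\frac r{r-s},\qquad \theta=\frac{2\alpha^2}{1+\alpha^2}.$$

**Proposition 3.** *For the soft-handoff model with any $P>0$, $0<\alpha\le1$ and $0<q<1$,*

$$\sup_{n\ge1}\,\bigl[1-(1+nq)p^n\bigr]\frac{F_n}{n}\;\le\;T\;\le\;\frac{F_{n_*}}{n_*},\qquad n_*=\max\left\{1,\left\lfloor\frac{\log(\theta q)}{\log p}\right\rfloor\right\}, \tag{9}$$

*and*

$$\bar T-T\;\ge\;q^2\min\{p,\tfrac12\}\,\log\frac{a^2}{a^2-b^2}\;>\;0 . \tag{10}$$

*Moreover, fix $P$ and $q_0<1$. As $q\alpha^2\to0$ with $q\le q_0$,*

$$T-\log r\sim\sigma\,\frac{\log(1/p)}{\log\bigl(1/(q\alpha^2)\bigr)},\qquad \bar T-\log r\sim\sigma q . \tag{11}$$

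*Proof:* See Appendix E.

The lower bound in (9) is a fixed-rate outage calculation of the kind studied in [5]. The new content is the converse, which shows that this scheme has asymptotically optimal gain among all layered codes. By (11), the loss is not confined to small $q$. For any fixed $q$ and $P$, the fraction of the gain that can be kept tends to zero as $\alpha\to0$.

One bit of side information restores a gain linear in $q$. Suppose that each MT learns whether its left neighbor is active, and uses a rate just below $\log r$ if it is and just below $\log a$ otherwise. Since $F$ is additive over runs and $F_k\ge\log a+(k-1)\log r$, all the multiple-access constraints hold in every state. The resulting gain is $q\log(a/r)$.

## IV. Numerical Results

Table I evaluates (8) and (9) for $\alpha^2=0.5$ and $P=14$ dB, the parameters used for the throughput curves of [1]. Here $\log r\approx3.295$ and $\sigma\approx0.568$.

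**Table I.** Gains in units of $10^{-3}$ nats. The bounds are rounded outward.

| $q$ | $\bar T-C$ | Upper bound on $T-C$ | Lower bound on $T-C$ |
|---|---|---|---|
| 0.2 | 101 | 63.1 ($n_*=9$) | 11.0 ($n=48$) |
| 0.1 | 53.4 | 22.8 ($n_*=25$) | 4.7 ($n=110$) |
| 0.01 | 5.64 | 1.14 ($n_*=498$) | 0.36 ($n=1400$) |
| 0.001 | 0.567 | 0.078 ($n_*=7309$) | 0.030 ($n=17000$) |

No code keeps more than 43% of the informed gain at $q=0.1$, or more than 21% at $q=0.01$. The ratio of the two bounds tends to one by (11), but it does so slowly.

## V. Application to Planar Arrays

Since the converse on the line holds for every connected filter, one might expect a similar loss in the plane. The next result shows that there is none to first order. It covers, in particular, Wyner's hexagonal model [2] with a positive inter-cell gain.

**Proposition 4.** *Fix $P>0$ and a connected finite filter on $\mathbb Z^2$. As $q\to0$,*

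$$T=C+(\gamma+o(1))\,q\qquad\text{and}\qquad\bar T=C+(\gamma+o(1))\,q .$$

*The first expansion is attained by single-layer Gaussian codebooks of a common rate.*

*Proof:* See Appendix F.

Under the assumptions of Propositions 2 and 4, we conclude that

$$\lim_{q\to0}\frac{T-C}{\bar T-C}=\begin{cases}0,&d=1,\\ 1,&d=2.\end{cases}$$

Informally, the difference comes from a competition between boundary and volume, as in the argument of Imry and Ma [8]. A set of MTs with common rate $C+\delta$ needs a surplus of $\delta$ per member. Its boundary supplies a surplus proportional to the size of that boundary, and each isolated silent MT inside it supplies about $\gamma$.

Take $\delta$ to be a fixed fraction of $\gamma q$. On the line, the boundary supports only intervals of length $O(1/q)$, and such an interval has no silent MT with probability bounded away from zero. In the plane, it supports squares of side of order $1/q$. These contain on the order of $1/q$ silent MTs, which is enough for the law of large numbers to apply.

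## VI. Concluding Remarks

We have shown that the throughput obtained in [1] from the two-tap input-erasure channel cannot be attained by MTs that do not know the activity pattern. For a fixed SNR and a fixed connected filter, the best uninformed gain as $q\to0$ is asymptotic to $\sigma q/\log(1/q)$ on the line and to $\gamma q$ in the plane. The exact value of $T$ at fixed parameters remains open, as does the case of activity that is correlated across cells.

## Appendix

### A. Proof of Proposition 1

Let $n=|V|$. A multiple-access code for the all-active state has sum-rate arbitrarily close to $F(V)$. By the dummy-message argument, each of its messages is decodable whenever its sender is active. Hence $T_V\ge F(V)/n$.

For the converse, fix a sequence of codes with codewords $X_i$, and put

$$J(S)=\tfrac1\tau I(X_S;Y_S),\qquad J=J(V),\qquad u_i=\tfrac1\tau I(X_i;Y_V).$$

In this subsection $o(1)$ refers to $\tau\to\infty$. Fano's inequality gives $R(S)\le J(S)+o(1)$. The Gaussian entropy bound and the concavity of $\log\det$ give $J\le F(V)$. Since the inputs are independent, $J\le\sum_iJ(\{i\})$ and

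$$J(S)=J-\tfrac1\tau I(X_{V\setminus S};Y_V)\le J-\sum_{i\in V\setminus S}u_i . \tag{12}$$

This is a form of the genie argument of [6].

We next bound $u_i$ from below. Let $U_i$ be the messages of MT $i$ that are decoded in state $V$, and let $R_i$ be their total rate, so that $\sum_iR_i=R(V)$. With $Z$ a standard complex Gaussian vector, define

$$\psi_i(x)=\tfrac1\tau I(X_i;\sqrt x\,X_i+Z\mid U_i).$$

For any input of finite power, mutual information in Gaussian noise is nondecreasing and concave in the SNR [9]. Hence $\psi_i$ is nondecreasing and concave, with $\psi_i(0)=0$.

Let $G=\int|H|^2$. When only MT $i$ is active, its matched filter is a sufficient statistic, so

$$J(\{i\})\le R_i+\psi_i(G)+o(1).$$

If a trigonometric polynomial $v$ has a coefficient equal to one, then $\int|v|\ge1$, and the Cauchy–Schwarz inequality gives $\int|H|^2|v|^2\ge(1-\theta)G$. Thus column $i$ of $\mathbf H$ has squared distance at least $(1-\theta)G$ from the span of the other columns indexed by $V$. Projecting them out of $Y_V$ leaves an interference-free Gaussian observation of $X_i$ with at least this power gain. By Fano's inequality and concavity,

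$$\begin{aligned}
u_i&=\tfrac1\tau I(U_i;Y_V)+\tfrac1\tau I(X_i;Y_V\mid U_i)\\
&\ge R_i+\psi_i\bigl((1-\theta)G\bigr)-o(1)\\
&\ge\theta R_i+(1-\theta)J(\{i\})-o(1).
\end{aligned}$$

Summing over $i$ gives $\sum_iu_i\ge\theta R(V)+(1-\theta)J-o(1)$.

Now apply (12) in every state other than $V$. Each MT is silent with probability $q$, so

$$\begin{aligned}
\mathbb E[R(S)]&\le p^nR(V)+(1-p^n)J-q\sum_iu_i+o(1)\\
&\le pJ-(p^n-\theta q)\bigl(J-R(V)\bigr)+o(1)\\
&\le pF(V)+o(1).
\end{aligned}$$

The last step uses $p^n\ge\theta q$ and $R(V)\le J+o(1)$. This proves the first claim. The second follows because $T$ is the infimum of $T_{\{1,\dots,N\}}$. ∎

### B. Determinant Estimates

We use two classical prediction bounds [7], [10]. Let $W$ be positive and continuous on the torus, with Toeplitz matrix $\mathbf W$, and let $i\notin A$ with $A$ finite. The ratio $\det\mathbf W_{A\cup\{i\}}/\det\mathbf W_A$ is the minimum of $\int W|v|^2$ over trigonometric polynomials with frequencies in $A\cup\{i\}$ and coefficient one at $i$.

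- **(P1)** The ratio is at least $(\int W^{-1})^{-1}$, by the Cauchy–Schwarz inequality.
- **(P2)** If $i$ is lexicographically first or last in $A\cup\{i\}$, the ratio is at least $\exp\int\log W$. Indeed, Jensen's formula, applied one variable at a time, gives $\int\log|v|\ge0$, and the arithmetic–geometric mean inequality applies.

Define the *surplus* of a finite set by

$$g(A)=F(A)-C|A| .$$

Let $\partial A$ be the number of edges of the nearest-neighbor grid $\mathbb Z^d$ with exactly one endpoint in $A$. Let $\mu=\max M$, and let $L\ge1$ be an integer such that $m_v=0$ for $|v|>L$.

**Lemma 5.** *For a connected filter there are constants $c_1,c_2>0$, depending only on $M$, such that the following hold for every finite $A$.*

*(a) $c_1\,\partial A\le g(A)\le c_2\,\partial A$.*

*(b) If $d=1$, then $g(A)\ge g(A\cap I)$ for every interval $I$. In particular, $g_n\triangleq F_n-nC$ is nondecreasing and tends to $\sigma$.*

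*(c) Let $B$ be finite, nonempty and disjoint from $A$, and let $D\ge1$. If every site within distance $D$ of $B$ lies in $A\cup B$, then*

$$g(A)\ge g(A\cup B)+\gamma-|B|\,\epsilon_D,\qquad \epsilon_D=-\log\bigl(1-(1-1/\mu)^{D/L}\bigr).$$

*Proof.* (a) The function $\phi(x)=\log x+x^2/(2\mu^2)$ is concave on $[1,\mu]$. Apply Jensen's inequality to the spectral measure of $\mathbf M$ at each vector of an orthonormal eigenbasis of $\mathbf M_A$, extended by zeros. Summing gives $\operatorname{tr}\phi(\mathbf M_A)\ge|A|\int\phi(M)$. The reverse inequality holds for the convex function $\log x+x^2/2$. With $\nu(v)=|A\setminus(A+v)|$, the two inequalities read

$$\frac1{2\mu^2}\sum_v|m_v|^2\nu(v)\le g(A)\le\frac12\sum_v|m_v|^2\nu(v).$$

The function $\nu$ is even and subadditive, and $\partial A$ is twice its sum over the $d$ coordinate vectors. Every $v$ is a sum of signed coordinate vectors. By connectedness, every coordinate vector is a sum of vectors with $m_v\ne0$. Both bounds follow.

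(b) Start from $A\cap I$. Add the sites of $A$ to the right of $I$ in increasing order, and then those to its left in decreasing order. By (P2), each step increases $F$ by at least $C$. The limit of $g_n$ is given by (6).

(c) Put $A'=A\cup B$. Jacobi's identity for complementary minors gives

$$F(A)-F(A')=\log\det[(\mathbf M_{A'})^{-1}]_B .$$

We approximate the inverse by a polynomial, as in [11]. Let $k=\lfloor D/L\rfloor$ and

$$\pi(x)=\frac1\mu\sum_{j=0}^k(1-x/\mu)^j=\frac{1-(1-x/\mu)^{k+1}}{x}.$$

Then $e^{-\epsilon_D}/x\le\pi(x)\le1/x$ on $[1,\mu]$. A path from $B$ with at most $k$ steps, each of length at most $L$, stays in $A'$. Therefore

$$[(\mathbf M_{A'})^{-1}]_B\succeq[\pi(\mathbf M_{A'})]_B=[\pi(\mathbf M)]_B\succeq e^{-\epsilon_D}[\mathbf M^{-1}]_B .$$

Order $B$ lexicographically, and apply (P2) with $W=1/M$ to all its sites but the first. This gives

$$\log\det[\mathbf M^{-1}]_B\ge\log\int\frac1M-(|B|-1)C=\gamma-|B|C .$$

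Since $g(A)-g(A')=F(A)-F(A')+|B|C$, part (c) follows. ∎

We can now derive the expansion of $\bar T$ in both dimensions. By (P1), adding a site to a set increases $F$ by at least $C-\gamma$. Hence $g(S)\le g(V)+\gamma|V\setminus S|$. By (a), $g(V)=o(|V|)$ along cubes.

In the other direction, call a silent site *isolated* if all other sites within distance $D$ belong to $S$. Adding the isolated sites one at a time and using (c) shows that $g(S)$ is at least $\gamma-\epsilon_D$ times their number. Taking expectations and the large-system limit,

$$(\gamma-\epsilon_D)\,q\,p^{(2D+1)^d-1}\le p(\bar T-C)\le\gamma q .$$

Letting $q\to0$ and then $D\to\infty$, we obtain

$$\bar T=C+(\gamma+o(1))\,q . \tag{13}$$

### C. Single-Layer Coding

**Lemma 6.** *Let $0<\delta<\delta'$. Suppose that for each $S\subseteq V$ there is a number $\beta(S)\ge0$ such that*

$$g(A)\ge\delta'\bigl(|A|-\beta(S)\bigr)\qquad\text{for all }A\subseteq S. \tag{14}$$

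*Then single-layer Gaussian codebooks of rate $C+\delta$ give*

$$T_V\ge(C+\delta)\left(1-\frac{\delta'}{\delta'-\delta}\cdot\frac{\mathbb E[\beta(S)]}{p|V|}\right).$$

*Proof.* We use the maximal decodable subset, as in [12]. Let $A_*$ be a minimizer of $g(A)-\delta|A|$ over $A\subseteq S$, of largest cardinality. For every nonempty $B\subseteq S\setminus A_*$,

$$(C+\delta)|B|<F(A_*\cup B)-F(A_*).$$

These are the multiple-access conditions for decoding $S\setminus A_*$ while treating $A_*$ as Gaussian noise.

Draw independent Gaussian codebooks with variance slightly below $P$. Over this ensemble the signals of $A_*$ are indeed i.i.d. Gaussian, so the average error probability vanishes in each state. Codewords that violate the power constraint are replaced by zero, which adds a vanishing error probability. There are finitely many states, so one choice of codebooks works for all of them.

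Comparison with the empty set gives $g(A_*)\le\delta|A_*|$. By (14), $|A_*|\le\delta'\beta(S)/(\delta'-\delta)$. The result follows from $R(S)=(C+\delta)(|S|-|A_*|)$. ∎

### D. Proof of Proposition 2

The statement about $\bar T$ is (13). For $q\le1/2$, the integer $n=\lfloor\log q/\log p\rfloor\ge1$ satisfies $p^n\ge q\ge\theta q$. Proposition 1 and Lemma 5(b) give $T\le C+\sigma/n$. Since $n\sim\log(1/q)/q$, the converse follows.

For achievability, fix $0<\varepsilon<1/2$ and set

$$n=\left\lceil(1+\varepsilon)\frac{\log(1/q)}q\right\rceil,\quad\delta'=\frac{(1-\varepsilon)\sigma}n,\quad\delta=\frac{(1-2\varepsilon)\sigma}n,\quad j=\left\lceil\frac{2L\sigma}{c_1}\right\rceil .$$

Let $V=\{1,\dots,N\}$. Call an interval of $n$ sites of $V$ *crowded* if it contains fewer than $j$ silent sites. Call a site *bad* if it lies in a crowded interval, and let $\beta(S)$ be the number of bad sites.

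To verify (14), cut $A\subseteq S$ into clusters wherever consecutive elements differ by more than $L$. The matrix $\mathbf M_A$ is block diagonal, so $g$ is additive over clusters. It suffices to show that, for small $q$, each cluster $K$ has at most $g(K)/\delta'$ sites that are not bad.

*Clusters with $|K|\le n$.* Choose $k_0$ with $g_{k_0}\ge(1-\varepsilon)\sigma$, and let $k_1=k_0\lceil\sigma/c_1\rceil$. These numbers do not depend on $q$. If $|K|<k_1$, then $g(K)\ge c_1\ge\delta'|K|$ for small $q$. If $|K|\ge k_1$, then $K$ has either at least $\sigma/c_1$ runs or a run of length at least $k_0$. By Lemma 5(a) or 5(b), respectively,

$$g(K)\ge(1-\varepsilon)\sigma\ge\delta'|K| .$$

*Clusters with $|K|>n$.* Let $I$ be the smallest interval containing $K$. Each gap of $K$ has fewer than $L$ sites, so $I$ contains at most $L\,\partial K$ silent sites. Cover $I$ by sub-intervals of length $n$, with each site covered at most twice. At most $2L\,\partial K/j$ of them are not crowded. Hence the number of sites of $K$ that are not bad is at most

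$$\frac{2nL\,\partial K}{j}\le\frac{n\,c_1\,\partial K}{\sigma}\le\frac{g(K)}{\delta'} .$$

This proves (14).

It remains to bound the probability that a site $i$ is bad. Extend the activity pattern independently to $\mathbb Z$. A crowded interval containing $i$ lies strictly between the $j$th silent site to the left of $i$ and the $j$th silent site to its right. The distance between these two sites is distributed as the time of the $2j$th success in Bernoulli($q$) trials. Therefore

$$\Pr(i\text{ is bad})\le\Pr\bigl(\mathrm{Bin}(n,q)<2j\bigr)\le p^n\sum_{k<2j}(nq/p)^k=O\bigl(q^{1+\varepsilon}\log^{2j}(1/q)\bigr).$$

This is $o(1/n)$, uniformly in $N$. Lemma 6 gives $T\ge C+(1-2\varepsilon-o(1))\,\sigma/n$. Letting $q\to0$ and then $\varepsilon\to0$ completes the proof. ∎

### E. Proof of Proposition 3

*Proof of (9).* The upper bound follows from Proposition 1 and the trivial bound $T\le F_1$.

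For the lower bound, note that distinct runs of $S$ reach disjoint sets of BSs, and that $F_k/k$ is nonincreasing by submodularity. Any subset of a run of length at most $n$ is a union of runs of length at most $n$. Hence, at any common rate below $F_n/n$, every such run is decodable. In the large-system limit, an active MT lies in a run of length $k$ with probability $kq^2p^{k-1}$. These probabilities sum over $k>n$ to $(1+nq)p^n$.

*Proof of (10).* Fix a code on $\{1,\dots,N\}$. For an interval $K$, let $R'(K)$ be the total rate of the messages of $K$ that are decoded in at least one state having $K$ as a run. All of them are decodable from $Y_K$, so $\Delta(K)\triangleq F(K)-R'(K)\ge0$.

Apply (12) to the two-user network $\{i,i+1\}$. Together with Fano's inequality it gives, up to terms vanishing with $\tau$,

$$R'(\{i\})\le F_2-u_{i+1},\qquad R'(\{i+1\})\le F_2-u_i,\qquad R'(\{i,i+1\})\le u_i+u_{i+1}.$$

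Adding these inequalities,

$$\Delta(\{i\})+\Delta(\{i+1\})+\Delta(\{i,i+1\})\ge2F_1-F_2=\log\frac{a^2}{a^2-b^2}.$$

A given singleton is a run with probability at least $q^2p$, and a given adjacent pair with probability at least $q^2p^2$. Each singleton belongs to at most two pairs. Hence

$$\mathbb E[F(S)-R(S)]\ge\sum_K\Pr(K\text{ is a run})\,\Delta(K)\ge(N-1)\,q^2p\min\{p,\tfrac12\}\,(2F_1-F_2).$$

Divide by $pN$ and let $N\to\infty$.

*Proof of (11).* Put $x=q\alpha^2$ and $\rho=s/r=P^2\alpha^2/r^2$. For fixed $P$ we have $1\le r\le1+2P$, and $\rho$ is bounded away from one, uniformly in $\alpha$. Thus both $\rho$ and $\sigma=-\log(1-\rho)$ lie between constant multiples of $\alpha^2$. By (8), $g_n=\sigma+\log(1-\rho^{n+1})$. The convexity of $-\log(1-t)$ then gives

$$\sigma(1-\rho^n)\le g_n\le\sigma . \tag{15}$$

Since $\bar T-\log r=q^2\sum_np^{n-1}g_n$, it follows that

$$\sigma q\left(1-\frac{q\rho}{1-\rho}\right)\le\bar T-\log r\le\sigma q .$$

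As $q\rho=O(x)$, this proves the second relation in (11).

Let $n_0=\log x/\log p$, which tends to infinity because $q\le q_0$. Since $x\le\theta q\le2x$, we have $n_*\sim n_0$. By (9) and (15), $T-\log r\le(1+o(1))\,\sigma/n_0$.

For the lower bound, fix $\varepsilon>0$ and take $n=\lceil(1+\varepsilon)n_0\rceil$. Then $p^n\le x^{1+\varepsilon}$ and $nq=O(\log(1/x))$. Using $F_n/n\le\log(1+2P)$, we get

$$T-\log r\ge\frac{\sigma(1-\rho^n)}n-(1+nq)\,x^{1+\varepsilon}\log(1+2P).$$

The last term, divided by $\sigma/n$, is $O\bigl(nq(1+nq)x^\varepsilon\bigr)=o(1)$. Since $\varepsilon$ is arbitrary, the first relation follows. ∎

### F. Proof of Proposition 4

By (13) and $T\le\bar T$, only achievability remains. Fix $0<\varepsilon<1/10$, and set

$$\delta'=(1-6\varepsilon)\gamma q,\qquad\delta=(1-7\varepsilon)\gamma q,$$

$$w=\lceil q^{-2/5}\rceil,\qquad\ell=w\left\lceil\frac{\log(1/q)}{w\sqrt q}\right\rceil,\qquad\lambda=q\ell^2,\qquad D=\lceil\log(1/q)\rceil .$$

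As $q\to0$ we have $\lambda\sim\log^2(1/q)$, and

$$qw^2\to0,\qquad D\lambda^2=o(w),\qquad\lambda^2\epsilon_D\to0 . \tag{16}$$

Let $V$ be a square whose side is a multiple of $\ell$. Partition it into $\ell\times\ell$ *tiles*, and partition each tile into $w\times w$ *boxes*. The *core* of a box consists of its sites at distance more than $\varepsilon w$ from its complement. It has at least $(1-4\varepsilon)w^2$ sites.

A box is *marked* if its core contains a silent site. Boxes are marked independently, each with probability at least $(1-4\varepsilon-o(1))qw^2$. A tile is *good* if it has at least $(1-5\varepsilon)\lambda$ marked boxes. By the Chernoff bound, a tile fails to be good with probability at most $e^{-c\lambda}=o(q)$, for some $c=c(\varepsilon)>0$.

Let $\beta(S)$ be the number of sites in tiles that are not good. Then $\mathbb E[\beta(S)]/|V|=o(q)$, uniformly in $V$. We verify (14) for small $q$.

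Fix $A\subseteq S$. For a tile $\Gamma$, let $\partial_\Gamma$ be the number of grid edges within $\Gamma$ having exactly one endpoint in $A$. Then

$$\min\{|A\cap\Gamma|,\,|\Gamma\setminus A|\}\le\partial_\Gamma^2 . \tag{17}$$

This is immediate if $\partial_\Gamma\ge\ell$. Otherwise, the indicator of $A$ is constant on some row and on some column of $\Gamma$, and all constant rows and columns carry the same value. A site with the other value lies in a non-constant row and a non-constant column. There are at most $\partial_\Gamma$ of each, which proves (17).

Call a good tile *rough* if $c_1\partial_\Gamma\ge\delta'|A\cap\Gamma|$, and *smooth* otherwise. In a smooth tile, $\partial_\Gamma<\gamma\lambda/c_1$. Hence $\delta'\partial_\Gamma\le c_1$ for small $q$. If $|A\cap\Gamma|\le\partial_\Gamma^2$, the tile would therefore be rough. By (17), every smooth tile satisfies

$$|\Gamma\setminus A|\le(\gamma\lambda/c_1)^2 . \tag{18}$$

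In each marked box of a smooth tile $\Gamma$, choose a silent site of the core. It lies outside $A$. Let $B$ be the set of sites reachable from it within $\Gamma\setminus A$ by steps of length at most $D$.

Every site within distance $D$ of $B$ is within distance $D|B|$ of the chosen site. By (16) and (18), $D|B|<\varepsilon w$ for small $q$, so all these sites lie in the same box. By the definition of $B$, they also lie in $A\cup B$. Thus the sets $B$ of different boxes are disjoint, and Lemma 5(c) applies to each of them in turn.

Add all these sets to $A$, and call the result $A'$. Each addition lowers $g$ by at least $\gamma-O(\lambda^2\epsilon_D)=\gamma-o(1)$. For small $q$, the total decrease due to one smooth tile is therefore at least

$$(1-5\varepsilon)\lambda\,(\gamma-o(1))\ge\delta'\ell^2\ge\delta'|A\cap\Gamma| .$$

On the rough tiles $A'$ agrees with $A$, so Lemma 5(a) gives

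$$g(A')\ge c_1\sum_{\Gamma\text{ rough}}\partial_\Gamma\ge\delta'\sum_{\Gamma\text{ rough}}|A\cap\Gamma| .$$

Combining the two contributions,

$$g(A)\ge\delta'\sum_{\Gamma\text{ good}}|A\cap\Gamma|\ge\delta'\bigl(|A|-\beta(S)\bigr).$$

The required smallness of $q$ depends only on $\varepsilon$ and $M$. Lemma 6 now gives $T\ge C+(1-7\varepsilon)\gamma q-o(q)$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

## References

[1] O. Somekh, O. Simeone, H. V. Poor, and S. Shamai (Shitz), "The two-tap input-erasure Gaussian channel and its application to cellular communications," arXiv:0906.3864, 2009.

[2] A. D. Wyner, "Shannon-theoretic approach to a Gaussian cellular multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[3] O. Somekh, O. Simeone, H. V. Poor, and S. Shamai (Shitz), "Throughput of cellular uplink with dynamic user activity and cooperative base-stations," arXiv:0908.3098, 2009.

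[4] A. M. Tulino, S. Verdú, G. Caire, and S. Shamai (Shitz), "The Gaussian erasure channel," in *Proc. IEEE Int. Symp. Inf. Theory*, 2007.

[5] N. Levy and S. Shamai (Shitz), "Information theoretic aspects of users' activity in a Wyner-like cellular model," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[6] P. Minero, M. Franceschetti, and D. N. C. Tse, "Random access: An information-theoretic perspective," *IEEE Trans. Inf. Theory*, vol. 58, 2012; arXiv:0912.3264.

[7] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. University of California Press, 1958.

[8] Y. Imry and S.-K. Ma, "Random-field instability of the ordered state of continuous symmetry," *Phys. Rev. Lett.*, vol. 35, 1975.

[9] D. Guo, S. Shamai (Shitz), and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[10] H. Helson and D. Lowdenslager, "Prediction theory and Fourier series in several variables," *Acta Math.*, vol. 99, 1958.

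[11] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

[12] A. S. Motahari and A. K. Khandani, "To decode the interference or to consider it as noise," *IEEE Trans. Inf. Theory*, vol. 57, 2011.
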